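# Convex Sets Can Be a Donsker Class up to Hausdorff Dimension Three, and No Further

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $P$ be the product of Lebesgue measure on the unit square and a law $\nu$ on $[0,1]$ with a Hölder continuous distribution function. We give an explicit condition on $\nu$ which is necessary and sufficient for weak convergence of the empirical process of $P$ indexed by all closed convex subsets of $\mathbb R^3$. The condition is met by certain laws $P$ of Hausdorff dimension three whose support is the whole cube. Conversely, any law on any $\mathbb R^d$ for which this process converges is concentrated on a set of three-dimensional Hausdorff measure zero.

## §0. Introduction

Let $X_1,X_2,\dots$ be independent with law $Q$ on $\mathbb R^d$, and put
$$G_n(A)=n^{-1/2}\sum_{i=1}^n\big(1_A(X_i)-Q(A)\big).$$
Let $\mathscr C_d$ be the class of closed convex subsets of $\mathbb R^d$. It is *$Q$-Donsker* if $G_n$ converges weakly in $\ell^\infty(\mathscr C_d)$ to a tight Gaussian process, in the sense of [13]. It is *$Q$-pregaussian* if the centred Gaussian process with the covariance of $G_n$ has a tight version.

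Write $I=[0,1]$ and let $\lambda$ be Lebesgue measure on $I^2$. Bolthausen [3] proved that $\mathscr C_2$ is $\lambda$-Donsker. For the uniform law on $I^3$, the class $\mathscr C_3$ is not even pregaussian (Dudley [6]). We locate the boundary between these two results by adding to Bolthausen's observations an independent third coordinate with law $\nu$ on $I$. Thus $P=\lambda\otimes\nu$. We assume that, for some $0<\alpha<1$,
$$\nu(J)\le C|J|^\alpha\quad\text{for all intervals }J.\tag{0.1}$$
Let $p_j$ be the function equal to $\nu(J)/|J|$ on each dyadic interval $J$ of length $2^{-j}$, and put $\Phi=\sum_{j\ge0}p_j^{2/3}$. Theorem 1 says that, under (0.1), $\mathscr C_3$ is $P$-Donsker if and only if
$$\lim_{r\to0}\ \sup_{a\in I}\int_{I\cap(a-r,a+r)}\frac{\Phi(z)}{|z-a|^{1/3}}\,dz=0.\tag{0.2}$$

For example, let the binary digits of the third coordinate be independent, and let the $k$-th digit equal $1$ with probability $\frac12(1+c/\sqrt k)$ for large $k$, where $c\ge0$. Then the central limit theorem holds exactly when $c>3$. These laws $P$ vanish on every set of Hausdorff dimension less than three. Theorem 2, which needs neither a product structure nor (0.1), shows that dimension three cannot be exceeded in any $\mathbb R^d$.

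Some dyadic estimates are collected in §1 and used in §2 to approximate convex sets. Sufficiency of (0.2) is proved in §3 and necessity in §4. The examples and the dimension bound are in §5.

Bolthausen's theorem has been extended within the plane to other densities ([5], [13, §2.10]). Lower bounds for the uniform law in higher dimensions are given in [7], and uniform estimation of the probabilities of convex sets under product laws is studied in [8]. I know of no earlier law of dimension greater than two for which the convex sets were shown to be Donsker.

Several ideas below are borrowed. The counting of adaptive partitions in §3 is that of Birman and Solomjak [2]. Chaining with Bernstein's inequality, finished by a monotonicity argument, is the scheme of [3]. Successive random perturbation of a boundary is used in [7], and letting a derivative perform a random walk across scales comes from matching theory [1, 9]. The proof of Theorem 2 randomizes Schmidt's spherical cap argument [11] and uses the known obstruction given by large shattered sets [12]. The main new point is that both halves of Theorem 1 are governed by convex surfaces whose curvature in the third coordinate is locally proportional to $\Phi$.

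## §1. Notations and Dyadic Estimates

Points of $I^3$ are written $(x,y,z)$. In §§1–4 we assume (0.1), and $c,C$ are positive constants depending at most on $\nu$. The letters $J,W,Y$ denote half-open dyadic subintervals of $[0,1)$, and $\hat J$ is the parent of $J$. Put
$$b_J=|J|^{1/3}\nu(J)^{2/3},\qquad\text{so that}\qquad\Phi=\sum_J b_J|J|^{-1}1_J .$$

Given $a\in I$, call $J=[s,t)$ *admissible* if $t+|J|\le a$. At most two non-admissible intervals of each length meet $[0,a]$. The maximal admissible intervals form a partition $\mathscr W(a)$ of $[0,a)$, with at most three intervals of each length, and
$$|W|\le a-z\le4|W|\qquad(z\in W\in\mathscr W(a)).\tag{1.1}$$
Hence the part of (0.2) which concerns $z<a$ is equivalent to
$$\lim_{r\to0}\sup_a\sum_{W\in\mathscr W(a),\,|W|\le r}|W|^{-1/3}\int_W\Phi=0.\tag{1.2}$$
The other part is the same condition for the reflection of $\nu$. By (0.1),
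$$0\le\int_W\Phi-\sum_{J\subset W}b_J=|W|\sum_{J\supsetneq W}\Big(\frac{\nu(J)}{|J|}\Big)^{2/3}\le C|W|^{1/3+2\alpha/3}.\tag{1.3}$$
So $\int_W\Phi$ may be replaced in (1.2) by $\sum_{J\subset W}b_J$.

For the rest of this section fix $W$ and a finite measure $m$ with a positive density on $W$. All intervals $J$ lie in $W$. Call $J$ *good* if $\nu(J)>0$ and each of its eight dyadic eighths carries at least $1/16$ of $\nu(J)$ and at least $1/16$ of $m(J)$. Otherwise call it *bad*. Put
$$H_J=\nu(J)^{1/2}|J|^{1/4}m(J)^{1/4}=b_J^{3/4}m(J)^{1/4}.$$

**Lemma 1.** *For each $J_0$ we have $\sum_{J\subset J_0,\ J\text{ bad}}H_J\le CH_{J_0}$.*

*Proof.* Let $H_J^*$ be the sum of $H$ over the eighths of $J$. Hölder's inequality gives $H_J^*\le H_J$. If $H_J>0$, equality requires both $\nu$ and $m$ to be divided equally among the eighths. By compactness, $H_J-H_J^*\ge cH_J$ for bad $J$. The sum of $H_J-H_J^*$ over $J\subset J_0$ telescopes and is at most $7H_{J_0}$. ∎

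**Lemma 2.** *Let $q_J\ge0$ satisfy $\sum_{J\subset J_0}q_J\le Cm(J_0)$ for all $J_0$. Let $\tau>0$, let $\mu$ be a measure with $\mu(W)\le\tau m(W)$, and put $\rho_J=1+\mu(J)/(\tau m(J))$. Then*
$$\sum_Jq_J\rho_J^{1/2}\le C\Big(m(W)\sum_Jq_J\Big)^{1/2}.$$

*Proof.* The maximal intervals with $\rho_J>t$ have total $m$-measure at most $2m(W)/t$. Thus $\sum_{\rho_J>t}q_J\le\min(\sum_Jq_J,\ Cm(W)/t)$. Integrate with respect to $d(t^{1/2})$. ∎

Let $g''=m$. Let $\varphi$ be convex on a neighbourhood of $\overline W$, and let $\mu$ be the measure $\varphi''$. Write $d_J$ and $E_J$ for the uniform distances on $J$ from $\varphi$ to $\operatorname{span}\{1,z\}$ and to $\operatorname{span}\{1,z,g\}$, respectively.

**Lemma 3.** *There are $\gamma_J\ge0$ with $\sum_J\gamma_J\le2(m(W)\mu(W))^{1/2}$ such that*
$$E_J\le C\,d_J^{3/4}\,\big(|J|/m(J)\big)^{1/4}\,\gamma_J^{1/2}$$
*whenever each eighth of $J$ carries at least $1/16$ of $m(J)$.*

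*Proof.* Put $k(J)=(m(J)\mu(J))^{1/2}$ and $\gamma_{J,r}=k(J)-\sum k(J')\ge0$, where $J'$ runs over the subintervals of $J$ of length $2^{-r}|J|$. Telescoping gives $\sum_J\gamma_{J,r}\le rk(W)$. So $\gamma_J=\sum_{r\ge1}2^{-r}\gamma_{J,r}$ satisfies the first assertion.

For the second we may assume $\mu(J)>0$, and we must show that
$$E_J\le Cd_J^{3/4}\big(|J|\mu(J)\big)^{1/4}\big(\gamma_J/k(J)\big)^{1/2}.\tag{1.4}$$
Let $\xi=\mu/\mu(J)-m/m(J)$ on $J$. By Cauchy–Schwarz,
$$\sum_{J'}|\xi(J')|\le\big(8\gamma_{J,r}/k(J)\big)^{1/2}.\tag{1.5}$$
Expanding a 1-Lipschitz function $\psi$ in successive dyadic step approximations, we obtain
$$\Big|\int_J\psi\,d\xi\Big|\le C|J|\sum_{r\ge1}2^{-r}\big(\gamma_{J,r}/k(J)\big)^{1/2}\le C|J|\big(\gamma_J/k(J)\big)^{1/2}.$$
A function differs from its chord over $J$ by the integral of its second derivative against the Green kernel of $J$, which is 1-Lipschitz. Applied to $\varphi-\mu(J)g/m(J)$, this gives
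$$E_J\le C|J|\mu(J)\big(\gamma_J/k(J)\big)^{1/2}.$$

If the middle half of $J$ carries at least $1/8$ of $\mu(J)$, then $d_J\ge c|J|\mu(J)$ and (1.4) follows. Otherwise (1.5) with $r=2$ gives $\gamma_J\ge ck(J)$, because the middle half carries at least $1/4$ of $m(J)$. Then (1.4) follows from $E_J\le d_J\le|J|\mu(J)$. ∎

## §2. Approximating Convex Sets on Rectangles

Assume (0.2). Then $m(dz)=\Phi(z)\,dz$ is finite, $\Phi\ge1$, and $\sum_{J\subset J_0}b_J\le m(J_0)$. We use the notation of §1 with this $m$.

Consider pairs $(a,f)$, where $a\in I$ and $f\ge0$ is a convex function on $\mathbb R\times(-\infty,a]$ which is 1-Lipschitz in $y$, nondecreasing in $z$, and at most $2$ on $I\times[0,a]$. Define $F$ on $I^2$ by $F=f$ for $z\le a$ and $F=2$ for $z>a$. Let $\mathscr F$ be the class of these functions.

Let $\mu_y$ and $\mu'_z$ be the second derivative measures of $f(y,\cdot)$ and $f(\cdot,z)$, and put $\bar\mu=\int_I\mu_y\,dy$. Then $\mu'_z(\mathbb R)\le2$. By (1.1) and Taylor's formula,
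$$\sum_{W\in\mathscr W(a)}|W|\,\bar\mu(W)\le\int_{[0,a)}(a-z)\,\bar\mu(dz)\le2.\tag{2.1}$$

Put $P'=dy\otimes\nu$ and
$$V=\operatorname{span}\{1,y,y^2\}\otimes\operatorname{span}\{1,z,g(z)\},\qquad e_F(R)=\inf_{v\in V}\int_R|F-v|\,dP'.$$
The space $V$ does not depend on $F$, and $e_F(R)$ increases with $R$. By a *tree* we mean the family of rectangles obtained from $[0,1)^2$ by halving indefinitely, each rectangle being halved in one of the two coordinates.

**Proposition 1.** *There are trees $\mathscr T_F$, $F\in\mathscr F$, such that*
$$\lim_{\varepsilon\to0}\ \sup_{F\in\mathscr F}\sum_{R\in\mathscr T_F}\min\big(e_F(R)^{1/2},\varepsilon\big)=0.$$

*Proof.* **Step 1: a crude estimate.** Let $J=[s,t)$ be admissible. Let $\ell(y,\cdot)$ be the chord of $f(y,\cdot)$ over $J$, and let $D(y)$ be the value of $\ell-f$ at the midpoint of $J$. By convexity,
$$\ell-2D\le f\le\ell\ \text{ on }I\times J,\qquad0\le D(y)\le|J|\mu_y(J).\tag{2.2}$$

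Let $|Y|=w$, and let $\omega_{Y\times J}$ be the uniform distance on $Y\times J$ from $f$ to $\operatorname{span}\{1,y,z,yz\}$. Put $\zeta=\mu'_s+\mu'_{(s+t)/2}+\mu'_t$. Each of the three corresponding sections of $f$ is within $w\zeta(Y)$ of its chord over $Y$. The chord of $D$ is nonnegative, so its maximum is at most twice its mean. Therefore
$$\omega_{Y\times J}\le2\sup_YD+w\zeta(Y)\le\frac4w\int_YD\,dy+Cw\zeta(Y).$$
Summing over $Y$ gives
$$\sum_{|Y|=w}w\,\omega_{Y\times J}\le C\big(|J|\bar\mu(J)+w^2\big).\tag{2.3}$$
Since $e_F(Y\times J)\le\nu(J)w\,\omega_{Y\times J}$, Cauchy–Schwarz yields
$$\sum_{|Y|=w}e_F(Y\times J)^{1/2}\le C\nu(J)^{1/2}\big(|J|\bar\mu(J)/w+w\big)^{1/2}.\tag{2.4}$$

**Step 2: the tree.** For $J\subset W\in\mathscr W(a)$ put
$$\delta_W=|W|(1+\bar\mu(W)),\quad\tau=\frac{\delta_W}{|W|m(W)},\quad h_J=\tau|J|m(J),\quad\rho_J=1+\frac{\bar\mu(J)}{\tau m(J)}.$$
By (2.1), $\sum_W\delta_W\le3$. Let $w_J\le1$ be the power of two with $w_J^2\le h_J<4w_J^2$. We halve $Y\times J$ in the $y$-coordinate if $J$ is admissible and $|Y|>w_J$. Otherwise we halve it in the $z$-coordinate.

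Let $S(J)$ be the sum of $e_F^{1/2}$ over the rectangles of the tree with second side $J$. Let $S_0(J)$ be the part of this sum with $|Y|=w_J$. The widths occurring in $S(J)$ lie between $w_J$ and $w_{\hat J}$, or between $w_W$ and $1$ when $J=W$. Summing (2.4) over these widths gives
$$S(W)\le C\nu(W)^{1/2},\qquad S(J)\le C\tau^{1/4}\big(H_J\rho_J^{1/2}+H_{\hat J}\big)\quad(J\subsetneq W).\tag{2.5}$$
If $J\subsetneq W$ and $\hat J$ is good, then $h_J\ge h_{\hat J}/8$, and so $w_J\ge w_{\hat J}/4$. By monotonicity of $e_F$ we then have
$$S(J)\le CS_0(\hat J).\tag{2.6}$$

**Step 3: good intervals.** Apply Lemma 3 to $f(y,\cdot)$ on $W$, obtaining $E_J(y)$ and $\gamma_J(y)$. Apply it also to $f(\cdot,z)$ on $[0,1)$, with Lebesgue measure in place of $m$, obtaining $E'_Y(z)$ and $\gamma'_Y(z)$. Thus $E'_Y(z)$ is a distance to the quadratic polynomials. For $R=Y\times J$ with $|Y|=w_J$, set
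$$\Gamma_R=\tau^{-1/2}\int_Y\gamma_J(y)\,dy+\int_J\gamma'_Y(z)\,m(dz),\qquad\Gamma_J=\sum_{|Y|=w_J}\Gamma_{Y\times J}.$$
Since $h_J\le h_{\hat J}/2$, a given width equals $w_J$ for at most two intervals $J$ containing a given $z$. Lemma 3 and the bound $\bar\mu(W)\le\tau m(W)$ therefore give
$$\sum_{J\subset W}\Gamma_J\le Cm(W).\tag{2.7}$$

Let $J$ be good, and take $z_1,z_2,z_3$ in its first, fourth and last eighths. Let $\tilde g$ be $g$ minus its affine interpolant at $z_1,z_3$. Then $|\tilde g|\le|J|m(J)$ on $J$. The Green kernel of $[z_1,z_3]$ at $z_2$ is at least $c|J|$ on the fourth eighth, so $|\tilde g(z_2)|\ge c|J|m(J)$. Hence the Lagrange basis of $\operatorname{span}\{1,z,g\}$ for these three nodes is bounded by $C$ on $J$.

Interpolate $f(y,\cdot)$ at the nodes, and then replace each $f(\cdot,z_i)$ by its best quadratic approximation on $Y$. This gives $v\in V$ with
$$|f-v|(y,z)\le CE_J(y)+C\sum_{i=1}^3E'_Y(z_i)\qquad\text{on }R.$$
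Integrate over $R$, and average each node over its eighth with respect to $m$. With $w=w_J$ we get
$$e_F(R)\le C\nu(J)\Big(\int_YE_J\,dy+\frac w{m(J)}\int_JE'_Y\,dm\Big)\le C\,\frac{\nu(J)\,w}{m(J)^{1/2}}\ \omega_R^{3/4}\,\Gamma_R^{1/2}.$$
The second inequality uses Lemma 3, Cauchy–Schwarz and $h_J<4w^2$. Note that every section of $f|_R$, in either direction, is within $\omega_R$ of an affine function.

By (2.3), $w^{-1}\sum_Y\omega_{Y\times J}\le C\rho_J$. Hölder's inequality over the $1/w$ intervals $Y$, with exponents $8/3$, $4$, $8/3$, now gives
$$S_0(J)\le C\tau^{1/4}\big(b_J\rho_J^{1/2}\big)^{3/4}\Gamma_J^{1/4}\qquad(J\text{ good}).\tag{2.8}$$

**Step 4: summation.** For $J\subset W$, put $q_J=b_J+H_J$ if $J$ is bad, or if $J\ne W$ and $\hat J$ is bad. Put $q_J=b_J$ otherwise. These numbers do not depend on $F$. By Lemma 1 and $H_J\le m(J)$, they satisfy the hypothesis of Lemma 2. Hence
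$$T_\eta:=\sum_{J\subset W,\,|J|\le2\eta}q_J\rho_J^{1/2}\le C\Big(m(W)\sum_{J\subset W,\,|J|\le2\eta}q_J\Big)^{1/2}\le Cm(W).$$
Use (2.5) when $\hat J$ is bad, and (2.6)–(2.8) with Hölder's inequality when it is good. This gives
$$\sum_{J\subsetneq W,\,|J|\le\eta}S(J)\le C\tau^{1/4}\big(T_\eta+T_\eta^{3/4}m(W)^{1/4}\big).\tag{2.9}$$
In particular,
$$\sum_{J\subset W}S(J)\le C\nu(W)^{1/2}+C\delta_W^{1/4}\big(|W|^{-1/3}m(W)\big)^{3/4}.$$
By Hölder's inequality, (0.1) and (1.2), the total over all $W\in\mathscr W(a)$ with $|W|\le r$ tends to zero with $r$, uniformly in $F$. So does the total over the non-admissible $J$ with $|J|\le r$. Indeed, for these the only rectangle is $[0,1)\times J$, its error is at most $2\nu(J)$, and the error vanishes unless $J$ meets $[0,a]$.

Only finitely many dyadic intervals $W$ have $|W|>r$. For each of them,
$$1/m(W)\le\tau\le3/(|W|m(W)).$$
So (2.9) tends to zero with $\eta$, uniformly in $F$, and the widths $w_J$ with $|J|>\eta$ are bounded below. Thus, for every $\theta>0$, the sum of $e_F^{1/2}$ is at most $\theta$ after removal of a number of rectangles bounded independently of $F$. The proposition follows. ∎

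We also need approximations from above and below. A *bracket of size $h$* is a set $\{F:F^-\le F\le F^+\}$ with $\int(F^+-F^-)\,dP'\le h$.

**Proposition 2.** *As $h\to0$, the class $\mathscr F$ can be covered by $\exp(o(1/h))$ brackets of size $h$.*

*Proof.* Round $a$ down to a multiple $a'$ of $h^{1/\alpha}$. Keep the $O(\log(1/h))$ intervals $W\in\mathscr W(a')$ with $|W|\ge h^{1/\alpha}$. The rest of $[0,a'+h^{1/\alpha}]$ has $\nu$-measure $O(h)$, and there we use $0\le F\le2$. Further to the right, $F=2$.

In each retained $W$, bisect intervals $J$ as long as $\nu(J)|J|>h|W|$. Let $n_W$ be the number of bisections. On each resulting $J$, the bounds in (2.2) involve three sections of $f$. The convex 1-Lipschitz functions from $I$ to $[0,2]$ have a uniform $h$-net with at most $\exp(Ch^{-1/2})$ elements [4]. Approximating the three sections by this net gives a bracket of total size at most
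$$Ch+C\sum_J\nu(J)\big(h+|J|\bar\mu(J)\big)\le Ch,$$
by (2.1) for $a'$. It remains to show that $\sum_Wn_W=o(h^{-1/2})$, uniformly in $a'$.

The number of bisected intervals with $|J|=\theta|W|$ is at most $\min(1/\theta,\ \nu(W)\theta/h)$. Hence $n_W\le C(\nu(W)/h)^{1/2}$, and the intervals with $|W|\le r$ contribute at most $Cr^{\alpha/2}h^{-1/2}$.

Now fix one of the finitely many $W$ with $|W|>r$, and let $M>1$. The values of $\theta$ outside $[h^{1/2}/M,\ Mh^{1/2}]$ contribute at most $Ch^{-1/2}/M$. Every other bisected $J$ has $b_J\ge(|W|/M)^{1/3}h^{1/2}$. Since $\sum_{|J|\le Mh^{1/2}}b_J\to0$, there are only $o(h^{-1/2})$ of these. Let $M\to\infty$ and then $r\to0$. ∎

## §3. Weak Convergence for the Product Laws

**Theorem 1.** *Let $\nu$ satisfy (0.1) and let $P=\lambda\otimes\nu$. The following are equivalent:*

(i) *$\mathscr C_3$ is $P$-Donsker;*

(ii) *$\mathscr C_3$ is $P$-pregaussian;*

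(iii) *condition (0.2) holds.*

Clearly (i) implies (ii). That (ii) implies (iii) is shown in §4.

*Proof that (iii) implies (i).* For a function $F$ on $I^2$ write $A_F=\{(x,y,z)\in I^3:x\ge F(y,z)\}$.

A nonempty compact convex set $K\subset I^3$ is the intersection of those supporting half-spaces whose outer normals $u$ have $(u_1,u_2)\ne0$. Divide them into eight groups, according to which of $u_1,u_2$ is larger in modulus, the sign of that coordinate, and the sign of $u_3$. After a symmetry of the square and possibly the reflection $z\mapsto1-z$, a group consists of half-spaces
$$x\ge k_1y+k_2z+k_3,\qquad|k_1|\le1,\quad k_2\ge0.$$
Let $f$ be the positive part of the supremum of these affine functions. Let $a$ be the largest $z$-coordinate in the intersection of the group with $I^3$. Then $f(y_0,a)\le1$ for some $y_0\in I$, so $f\le2$ on $I\times[0,a]$. The intersection is therefore $A_F$ for some $F\in\mathscr F$.

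Our hypotheses are invariant under these symmetries. Pairwise intersections of two Donsker classes of sets form a Donsker class [13, Example 2.10.8]. So it suffices to treat $\{A_F:F\in\mathscr F\}$.

For $i\ge0$, halve exactly those rectangles of $\mathscr T_F$ with $e_F(R)>2\cdot4^{-i}$. This gives nested partitions $\mathscr P_i(F)$ into $N_i(F)$ rectangles, with $N_0=1$. Since
$$\sum_{i\ge k}2^{-i}(N_i-1)\le2\sum_{R\in\mathscr T_F}\min\big(e_F(R)^{1/2},2^{-k}\big),$$
Proposition 1 shows that the series $\sum2^{-i}N_i(F)$ is bounded and converges uniformly in $F$. The same follows for $L_i=N_0+\dots+N_i$, by convolution with a geometric sequence. Thus
$$\lim_{k\to\infty}\sup_F\sum_{i\ge k}2^{-i}L_i(F)=0.\tag{3.1}$$

For each $R$ and $i$ fix a maximal $4^{-i}$-separated subset of $V$ for the seminorm of $L^1(R,P')$. Put $F_0=0$. For $i\ge1$, let $F_i$ agree on each $R\in\mathscr P_i(F)$ with an element of this subset, chosen so that
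$$\int_R|F-F_i|\,dP'\le4^{1-i}.$$
Then $\int_R|F_i-F_{i-1}|\,dP'\le20\cdot4^{-i}$. As $\dim V=9$, there are at most $C$ choices on $R$ once $F_{i-1}$ is known. At most $8^N$ partitions into $N$ rectangles can be obtained by halving. Consequently, for given $i$ and $L$, at most $C^L$ sequences $(F_0,\dots,F_i)$ arise from functions with $L_i(F)=L$.

For such a sequence, $P(A_{F_i}\triangle A_{F_{i-1}})\le20\cdot4^{-i}L$. Put $l=\lfloor\log_2\sqrt n\rfloor$. For $i\le l$, Bernstein's inequality gives
$$\Pr\big(|G_n(A_{F_i})-G_n(A_{F_{i-1}})|>t2^{-i}L\big)\le2\exp\Big(-\frac{t^2L}{40+2t}\Big).$$
Fix $t$ large and sum over the sequences, over $L>i$, and over $k<i\le l$. With probability at least $1-2^{-k}$,
$$|G_n(A_{F_l})-G_n(A_{F_k})|\le t\sum_{i>k}2^{-i}L_i(F)\qquad\text{for all }F.\tag{3.2}$$

By (3.1), $\sup_FL_l(F)=o(\sqrt n)$. So $F_l$ takes at most $\exp(o(\sqrt n))$ values, and $\int|F-F_l|\,dP'=o(n^{-1/2})$ uniformly in $F$. By Proposition 2, $\mathscr F$ is covered by $\exp(o(\sqrt n))$ brackets of size $o(n^{-1/2})$. If $F$ lies in the bracket $[F^-,F^+]$, then
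$$A_F\triangle A_{F_l}\subset B:=\{\min(F^-,F_l)\le x\le\max(F^+,F_l)\}.$$
Only $\exp(o(\sqrt n))$ sets $B$ arise, and $P(B)=o(n^{-1/2})$ uniformly. The probability that a given $B$ contains more than $\varepsilon\sqrt n$ observations is at most $\exp(2nP(B)-\varepsilon\sqrt n)$. Hence
$$\sup_F|G_n(A_F)-G_n(A_{F_l})|\to0\quad\text{in outer probability}.\tag{3.3}$$

For fixed $k$, the function $F_k$ takes finitely many values. Thus (3.1)–(3.3) give asymptotic tightness. The finite-dimensional central limit theorem then gives weak convergence [13, Theorems 1.5.4 and 1.5.6]. ∎

## §4. A Lower Bound for the Gaussian Process

We no longer assume (0.2). Let $Z$ be Gaussian white noise with $EZ(A)Z(B)=P(A\cap B)$.

Fix $a\in I$, an integer $L$, and finitely many intervals $W\in\mathscr W(a)$ of length at most $r$. Sums over $W$ refer to these intervals. Put
$$\mathscr J_W=\{J\subset W:|J|\ge2^{-L}\},\qquad M_W=\sum_{J\in\mathscr J_W}b_J,\qquad v_W=|W|^{-1/3}M_W.$$

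**Proposition 3.** *There is a random closed convex set $K\subset I^2\times[a-4r,a]$, depending on $Z$ and taking finitely many values, such that*
$$EZ(K)\ge c\Big(\sum_Wv_W\Big)^{3/4}-C\sum_W\nu(W)^{1/2}.$$

*Proof.* **Step 1: selection of intervals.** We may assume that every $M_W>0$. In this proof $m$ has the truncated density
$$\Psi=\sum_W\sum_{J\in\mathscr J_W}b_J|J|^{-1}1_J,$$
so that $m(W)=M_W$. Goodness and $H_J$ refer to this $m$. For $J\in\mathscr J_W$ put
$$\delta_W=\frac{v_W}{16\sum_{W'}v_{W'}},\quad\tau=\tau_W=\frac{\delta_W}{|W|M_W},\quad h_J=\tau|J|m(J),\quad s_J=\Big(\frac{b_J}{m(J)}\Big)^{1/2}\le1.$$
Let $w_J$ be the power of two with $w_J^2\le h_J<4w_J^2$. Interchanging the sums gives
$$\sum_{J\in\mathscr J_W}b_J\sum_{J\subset J'\subset W}s_{J'}^2\le\sum_{J'\in\mathscr J_W}s_{J'}^2\,m(J')=M_W.$$
So the intervals $J$ satisfying
$$\sum_{J\subset J'\subset W}s_{J'}^2\le2\tag{4.1}$$
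account for at least half of $M_W$. The bad intervals account for at most $CH_W$, by Lemma 1 and $b_J\le H_J$. We can therefore choose a family $\mathscr G_W\subset\mathscr J_W$ of good intervals satisfying (4.1), with all $\log_2|J|$ congruent modulo $7$, such that
$$\sum_{J\in\mathscr G_W}b_J\ge M_W/14-CH_W.\tag{4.2}$$

**Step 2: the perturbations.** Let $g_0(0)=g_0'(0)=0$, with $g_0''=\tau_W\Psi$ on each $W$ and $g_0''=0$ elsewhere. By (1.1), $g_0(a)\le4\sum\delta_W=1/4$. Our initial function is
$$f_0(y,z)=(1+y^2)/4+g_0(z).$$
It takes values in $[1/4,3/4]$ on $I\times[0,a]$.

For $J\in\mathscr G_W$, let $m_i$ be the normalized restriction of $m$ to the $i$-th eighth of $J$. Choose $\theta\in[3/8,1]$ so that $\zeta=\theta m_1-m_4+(1-\theta)m_8$ has first moment zero, and put
$$\chi_J(z)=|J|^{-1}\int(z-t)_+\,\zeta(dt).$$
This $C^1$ function vanishes outside $J$ and satisfies $|\chi_J|\le1$ and $|J||\chi_J'|\le1$. It is at least $3/64$ on the third eighth. Moreover,
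$$\chi_J''=\frac{\sigma_J\Psi}{|J|m(J)},$$
where $\sigma_J$ is constant on each eighth and $|\sigma_J|\le16$.

Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $\psi_Y$ be its affine copy on $Y$. A *cell* is a rectangle $R=Y\times J$ with $J\in\mathscr G_W$ and $|Y|=w_J$. Its *core* is the product of the middle half of $Y$ and the third eighth of $J$. Any two cells are nested or disjoint. With a small absolute constant $\eta>0$, put
$$t_J=\eta s_Jh_J,\qquad\varphi_R(y,z)=t_J\,\psi_Y(y)\chi_J(z).$$
Since $t_J=\eta\tau|J|(b_Jm(J))^{1/2}$, we have
$$t_J/t_{J'}\le|J|/|J'|\qquad(J\subset J').\tag{4.3}$$

For a function $u$ on $I\times W$ write
$$U_1=u_{yy},\qquad U_2=u_{zz}/(\tau\Psi),\qquad U_3=\tau^{-1/2}u_{yz},$$
using right derivatives at the finitely many jumps of $\Psi$. For $u=\varphi_R$,
$$|U_1|,\,|U_2|\le C\eta s_J,\qquad|U_3|\le C\eta\,(b_J/|J|)^{1/2}.\tag{4.4}$$
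Put $\Psi_J=\sum_{J\subset J'\subset W}b_{J'}/|J'|$. Then $\Psi_J\le\Psi$ on $J$.

Start from $u=0$ and visit the cells in a fixed order of nonincreasing $|J|$. *Accept* $R$ if the current $u$ satisfies
$$|U_1|,\,|U_2|\le1/8,\qquad|U_3|\le\Psi_J^{1/2}/8\qquad\text{at the centre of }R.\tag{4.5}$$
If $R$ is accepted, define, with the current $u$,
$$B_R=\big\{(x,y,z):(y,z)\in\text{core of }R,\ \ |x-(f_0+u)(y,z)|\le t_J/100\big\}.$$
Then add $\varepsilon_R\varphi_R$ to $u$, where $\varepsilon_R=\pm1$ will be chosen in Step 4. If $R$ is not accepted, do nothing. Let $f$ be the final value of $f_0+u$, and put
$$K=\{(x,y,z)\in I^3:a-4r\le z\le a,\ x\ge f(y,z)\}.$$

**Step 3: properties valid for every choice of signs.** Let $Y_k\times J_k$ be the $k$-th smallest cell properly containing $R=Y\times J$. Then
$$|J|/|J_k|\le2^{-7k},\qquad|Y|/|Y_k|\le2^{1-7k/2},\qquad m(J)/m(J_k)\le(9/16)^k.$$
The last inequality holds because an eighth of a good interval carries at most $9/16$ of its mass. So each of the functions
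$$\psi_{Y_k},\quad|Y_k|\psi'_{Y_k},\quad|Y_k|^2\psi''_{Y_k},\quad\chi_{J_k},\quad|J_k|\chi'_{J_k}$$
oscillates on $R$ by at most $C(9/16)^k$, and $\sigma_{J_k}$ is constant there. Hence, when $R$ is visited, $U_1$ and $U_2$ oscillate on $R$ by at most $C\eta$, and $U_3$ by at most $C\eta\Psi_J^{1/2}$.

Together with (4.4) and (4.5), this shows for small $\eta$ that every step preserves the inequalities
$$|U_1|,\,|U_2|\le1/4,\qquad|U_3|\le\Psi^{1/2}/4.$$
On $I\times W$ we therefore have
$$f_{yy}\ge1/4,\qquad f_{zz}\ge3\tau\Psi/4,\qquad f_{yz}^2\le\tau\Psi/16.$$
Elsewhere $f=f_0$. Thus $f$ is $C^1$ and piecewise $C^2$ with positive semidefinite Hessian, and $K$ is convex.

By (4.3), $|u|\le1/8$ at all times, so $B_R\subset I^3$. Also by (4.3), the perturbations made on $R$ after its visit total at most $t_J/127$. On the core, $\varphi_R\ge3t_J/64$, and $3/64-1/127>2/100$. It follows that the sets $B_R$ are pairwise disjoint. It also follows that $B_R\subset K$ if $\varepsilon_R=-1$, while $B_R\cap K=\emptyset$ if $\varepsilon_R=1$.

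**Step 4: the signs.** Take $\varepsilon_R=-\operatorname{sign}Z(B_R)$. Fix one possible complete sequence of signs, with $N$ accepted cells. For this sequence $K$ and the $B_R$ are deterministic. The sequence occurs exactly when the $N$ independent variables $Z(B_R)$ have prescribed signs, which has probability $2^{-N}$. Thus the successive signs are fair coin tosses.

The variable $Z(K\setminus\bigcup B_R)$ is independent of these $Z(B_R)$. So the conditional expectation of $Z(K)$, given the sequence, is $\sum_{\varepsilon_R=-1}(2P(B_R)/\pi)^{1/2}$. Since $P(B_R)\ge ct_Jw_J\nu(J)$, we obtain
$$EZ(K)\ge c\sum_{R}\Pr(R\text{ is accepted})\,\big(t_Jw_J\nu(J)\big)^{1/2}.$$

The values of $U_1,U_2,U_3$ at the centre of a fixed cell evolve as martingales starting from zero. By (4.1) and (4.4), their variances at the time of its visit are at most $C\eta^2$, $C\eta^2$ and $C\eta^2\Psi_J$. For small $\eta$, Chebyshev's inequality shows that every cell is accepted with probability at least $1/2$.

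There are $1/w_J$ cells over $J$, and $(t_J\nu(J)/w_J)^{1/2}\ge\eta^{1/2}\tau^{1/4}b_J$. Hence
$$EZ(K)\ge c\sum_W\tau_W^{1/4}\sum_{J\in\mathscr G_W}b_J.$$
Finally, $\tau_W^{1/4}H_W\le\nu(W)^{1/2}$ and
$$\sum_W\tau_W^{1/4}M_W=\sum_W\delta_W^{1/4}v_W^{3/4}=\frac12\Big(\sum_Wv_W\Big)^{3/4}.$$
The proposition follows from (4.2). ∎

*Proof that (ii) implies (iii) in Theorem 1.* The Gaussian process in (ii) is $Z(A)-P(A)Z(I^3)$. A tight version has an integrable supremum and is continuous at $\emptyset$ for the pseudometric $P(A\triangle B)$. By dominated convergence, the supremum of $E\max_{A\in\mathscr K}Z(A)$, over all finite families $\mathscr K\subset\mathscr C_3$ of sets of measure at most $\varepsilon$, tends to zero with $\varepsilon$.

In Proposition 3 both $P(K)\le Cr^\alpha$ and $\sum_W\nu(W)^{1/2}\le Cr^{\alpha/2}$. So $\sum_Wv_W\to0$ as $r\to0$, uniformly in $a$, in $L$, and in the finite family of intervals $W$. Monotone convergence and (1.3) give (1.2). The same argument applies to the reflection of $\nu$, and (0.2) follows. ∎

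## §5. Examples and the Largest Possible Dimension

**Corollary 1.** *Let the binary digits under $\nu$ be independent, the $k$-th being $1$ with probability $(1+\beta_k)/2$, where $|\beta_k|\le1$ and $\sum_{k\le j}|\beta_k|=o(j)$. Then $P$ vanishes on every Borel set of Hausdorff dimension less than three. The class $\mathscr C_3$ is $P$-Donsker if and only if*
$$\sum_j\Theta_j<\infty,\qquad\text{where}\quad\Theta_j=\prod_{k\le j}\frac{(1+\beta_k)^{2/3}+(1-\beta_k)^{2/3}}2.$$
*For $\beta_k=\min(1/2,\ c/\sqrt k)$ with $c\ge0$, the support of $P$ is $I^3$, and the condition holds exactly when $c>3$.*

*Proof.* We have $p_j\le\prod_{k\le j}(1+|\beta_k|)=e^{o(j)}$. So (0.1) holds for every $\alpha<1$. Balls of radius $r$ then have $P$-measure $O(r^{2+\alpha})$, which gives the assertion about dimension.

Since $\int p_j^{2/3}=\Theta_j$, condition (0.2) forces $\sum\Theta_j<\infty$. Conversely, suppose that this sum is finite. Note that $\Theta_i\ge(\max p_i)^{-1/3}\ge e^{-o(i)}$. For $|W|=2^{-i}$ we get
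$$|W|^{-1/3}\sum_{J\subset W}b_J=\nu(W)^{2/3}\sum_{j\ge i}\Theta_j/\Theta_i\le2^{-2i/3+o(i)}.$$
With (1.3), this gives (1.2) for $\nu$ and for its reflection.

In the last example, the $k$-th factor of $\Theta_j$ is $1-c^2/(9k)+O(k^{-2})$. So $\Theta_j$ is of exact order $j^{-c^2/9}$. ∎

**Corollary 2.** *There exists a law $\nu$ on $I$ such that $\mathscr C_3$ is $\lambda\otimes\nu$-Donsker and*
$$\sup_z\nu([z,z+r])=O\big(r(\log(1/r))^\kappa\big)\qquad(r\to0)$$
*if and only if $\kappa>3$.*

*Proof.* If $\kappa\le3$, then (0.1) holds and $p_j\le C(j+1)^3$. Hence $\int p_j^{2/3}\ge c/(j+1)$, and $\Phi$ is not integrable.

If $\kappa>3$, use Corollary 1 with $\beta_k\in\{0,1\}$ and $\sum_{k\le j}\beta_k=\kappa\log_2j+O(1)$. Then $p_j\le Cj^\kappa$ and $\Theta_j\le Cj^{-\kappa/3}$ for $j\ge1$. ∎

No choice of law or of ambient space improves the dimension in these examples. Let $\mathscr H^3$ denote three-dimensional Hausdorff measure.

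**Theorem 2.** *Let $Q$ be any law on $\mathbb R^d$. If $\mathscr C_d$ is $Q$-Donsker, then $Q$ is concentrated on a Borel set of $\mathscr H^3$-measure zero.*

*Proof.* Constants may now depend on $Q$ and $d$. The set of $x$ with $\limsup_{r\to0}Q(B(x,r))/r^3=\infty$ has $\mathscr H^3$-measure zero [10, Theorem 6.9]. Suppose that $Q$ is not concentrated on it. After a translation, there is then a Borel set $D\subset B(0,1)$ with $Q(D)>0$ and
$$Q(B(x,r))\le Cr^3\qquad(x\in D,\ r>0).$$

Independently of each other and of the sample, choose $\xi$ uniformly in $B(0,1)$ and $t$ uniformly in $[-2,3]$. For $0<h\le1$, consider the shell
$$\Sigma=\{x\in D:\ t-h\le|x|^2-\langle\xi,x\rangle\le t\}.$$
For distinct $x,x'\in D$,
$$\Pr(x\in\Sigma)=h/5,\qquad\Pr(x,x'\in\Sigma)\le Ch^2/|x-x'|,$$
because the second event confines $\xi$ to a slab of width $2h/|x-x'|$.

Let $T$ be the set of $i\le n$ such that $X_i\in\Sigma$ and no $X_j\in\Sigma$ with $j\le n$, $j\ne i$, lies within $\sqrt h$ of $X_i$. For $x\in D$ we have $\int_{B(x,\sqrt h)}|x-x'|^{-1}Q(dx')\le Ch$. Therefore
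$$E|T|\ge nhQ(D)/5-Cn^2h^3.$$
Taking $h$ to be a small multiple of $n^{-1/2}$, we get
$$E|T|\ge c\sqrt n.\tag{5.1}$$

For distinct $i,j\in T$,
$$\langle2X_i-\xi,\ X_j-X_i\rangle\le h-|X_j-X_i|^2<0.$$
So each $X_i$ with $i\in T$ is a vertex of the convex hull of these points. Every subset of them is therefore cut out by a member of the countable class $\mathscr R$ of convex polytopes with rational vertices.

Let $\varepsilon_i$ be independent random signs, independent of everything else, and put
$$\Delta_n(\delta)=E\sup\Big\{\Big|\sum_{i\le n}\varepsilon_i(1_A-1_B)(X_i)\Big|:\ A,B\in\mathscr R,\ Q(A\triangle B)\le\delta\Big\}.$$
As $\mathscr R$ is Donsker, it has a $\delta$-net of finite cardinality $N(\delta)$ for the pseudometric $Q(A\triangle B)$. By symmetrization and asymptotic equicontinuity in mean [13, §2.3],
$$\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}\Delta_n(\delta)=0.$$
Apply the subgaussian maximal inequality to the net, and Jensen's inequality to restore the terms with $i\notin T$. This gives
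$$\tfrac12E|T|=E\sup_{A\in\mathscr R}\sum_{i\in T}\varepsilon_i1_A(X_i)\le\big(2E|T|\log N(\delta)\big)^{1/2}+\Delta_n(\delta).$$
Hence $E|T|=o(\sqrt n)$, which contradicts (5.1). ∎
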